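# Variational inequalities with a Minty solution on balls of Banach lattices: tower complexity in the sup norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequality problems on the unit ball of a Banach lattice $B$, for operators which are bounded by 1, have a given modulus of continuity and admit a Minty solution. Neither monotonicity nor reflexivity is assumed. We prove that every accuracy can be reached with a bounded number of operator evaluations if and only if $B^*$ has finite cotype. For Lipschitz or Hölder operators on the unit ball of an infinite dimensional space $C(\Omega)$, such as $\ell_\infty$ or $L^\infty[0,1]$, the optimal number of evaluations for accuracy $\varepsilon$ is a tower of exponentials of height $\Theta(\log(1/\varepsilon))$. The upper bounds come from a deterministic method of Korpelevich type, and the lower bounds hold for all randomized methods.

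**Keywords:** Banach lattice, Bregman projection, Korpelevich's method, Minty solution, oracle complexity.

**AMS Classification:** 49J40, 46B42, 90C60.

## 1 Introduction

Let $B$ be a real Banach space with norm $\|\cdot\|$, and let $B^*$ be its dual, with norm $\|\cdot\|_*$. Given a nonempty closed convex set $C\subset B$ and an operator $T:C\to B^*$, the problem VIP$(T,C)$ asks for a zero of the gap function

$$G(x)=\sup_{z\in C}\langle T(x),x-z\rangle,\qquad x\in C.$$

Instead of monotonicity we assume only the existence of a Minty solution, which is called property **A** in [12].

**A:** There is $x^*\in C$ such that $\langle T(y),y-x^*\rangle\ge0$ for all $y\in C$.

Korpelevich's method [14] evaluates $T$ at the current point, moves to a trial point $y$, and evaluates $T$ again. Under **A**, the second value gives a halfspace containing $x^*$. Iusem and Nasri carried this scheme to Banach spaces by using Bregman projections with respect to a fixed convex function $g$.

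**Theorem 1.1.** *Let $B$ be reflexive and let $g$ satisfy conditions* H1–H5 *of* [12]*. If $T$ is uniformly continuous on bounded subsets of $C$ and* **A** *holds, then the method of* [12] *either stops at a solution or generates an asymptotically solving sequence, that is, $\liminf_k\langle T(x^k),z-x^k\rangle\ge0$ for each $z\in C$.*

*Proof.* See Proposition 4.1 and Corollary 4.7 of [12]. □

Conditions H1–H5 impose uniform convexity and smoothness on $g$ over bounded sets. The known quantitative results under **A** rely on similar geometry or on finite dimension. For Lipschitz operators, $O(\varepsilon^{-2})$ evaluations suffice in the Euclidean case [6]. For unconstrained problems in $\ell_p$ with $2<p<\infty$, $O(\varepsilon^{-p})$ evaluations give $\|T(x)\|_*\le\varepsilon$ [7]; higher order methods for finite $p$ appear in [20]. In $\mathbb R^n$, the method of [1] is polynomial in $n$ and $\log(1/\varepsilon)$. None of these results gives a dimension-free bound in the sup norm, which is the natural norm for pointwise constraints. For smooth convex minimization on a cube such a bound does exist: it is $O(1/\varepsilon)$, and it is optimal up to a logarithm [11].

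We ask how much geometry the hypotheses on $T$ in Theorem 1.1 really need. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ which vanishes exactly at 0. For $C$ contained in the unit ball, let $\mathcal T(C,\omega)$ be the class of operators which satisfy **A** and

$$\|T(x)\|_*\le1,\qquad \|T(x)-T(y)\|_*\le\omega(\|x-y\|)\qquad(x,y\in C).$$

A *method* evaluates $T$ at points of $C$, each chosen, possibly at random, in terms of the previous values. Only evaluations are counted. Taking for $C$ the closed unit ball, let $N(B,\omega,\varepsilon)$ be the least $N$ such that some method, for every $T\in\mathcal T(C,\omega)$, has a point with $G\le\varepsilon$ among its first $N$ points with probability at least $1/2$. Put

$$\operatorname{tow}(0,s)=s,\qquad \operatorname{tow}(h+1,s)=2^{\operatorname{tow}(h,s)},\qquad \operatorname{tow}(h)=\operatorname{tow}(h,1).$$

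We prove two results (Theorems 6.5 and 6.6).

* If $B$ is a Banach lattice and $\omega$ is any modulus, then $N(B,\omega,\varepsilon)$ is finite for all $\varepsilon>0$ exactly when $B^*$ has finite cotype. This holds for $c_0$, $\ell_\infty$, $L^\infty[0,1]$ and $C[0,1]$, and fails for $\ell_1$ and $L^1[0,1]$.
* If $B=C(\Omega)$ is infinite dimensional and $\omega(t)=t^\nu$ with $0<\nu\le1$, then $N(B,\omega,\varepsilon)=\operatorname{tow}(\Theta(\log(1/\varepsilon)))$ as $\varepsilon\to0$, with constants depending only on $\nu$.

In particular, the complexity of Lipschitz problems with property **A** on the cube $[-1,1]^n\subset\ell_\infty^n$ is bounded independently of $n$, but no fixed number of exponentials in $1/\varepsilon$ gives such a bound. The lower bounds use **A** in full generality, and we do not claim them for monotone operators.

Our method builds its Bregman function from the observed values of $T$. This is useful only if those values eventually repeat, at least approximately. We force repetitions by evaluating $T$ at certain lattice combinations of the iterates.

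Several ideas are borrowed. The repetition phenomenon is a quantitative relative of Kalton's concentration theorem for interlacing tuples [13]. The random tree construction in Section 3 adapts lower bound arguments from differential privacy [3], in the two-sided form of [5]. The recursion in Lemma 6.3 adapts the algorithm of [2], and the random blocks in Proposition 6.4 are as in [8]. Proximal functions built from observed data appear in [9]. The use of interior points to bound the length of a Fejér sequence goes back to [18].

Section 2 collects facts on Banach lattices, and Section 3 proves the concentration inequality. The algorithm is stated in Section 4 and analyzed in Section 5. Section 6 contains the lower bounds and the main theorems, and Section 7 an application to games.

## 2 Preliminaries

We follow [15] for Banach lattices and cotype. Throughout, $\Omega$ is a compact Hausdorff space. The spaces $\ell_\infty^n$, $\ell_\infty$ and $L^\infty[0,1]$ are lattice isometric to spaces $C(\Omega)$. By [17], a Banach space fails to have finite cotype if and only if it contains the spaces $\ell_\infty^n$ uniformly, and then it contains them almost isometrically.

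**Definition 2.1.** *A subset $C$ of a Banach lattice is solid if $x\in C$ and $|y|\le|x|$ imply $y\in C$.*

Balls centered at 0 and boxes $\{x:|x|\le e\}$ are solid. Until the end of Section 5, **$B$ is a Banach lattice whose dual has finite cotype, and $C$ is a nonempty, closed, convex and solid subset of its unit ball.**

**Proposition 2.2.** *There are $r\in(1,2]$ and $M\ge1$ such that, for each $\phi\in B^*$ with $\|\phi\|_*\le1$, some lattice homomorphism $U$ from $B$ into a space $L^r(\mu)$ satisfies*

$$|\langle\phi,x\rangle|\le\|Ux\|_r\le M\|x\|\qquad(x\in B).\tag{1}$$

*For $B=C(\Omega)$ one can take $r=2$ and $M=1$.*

*Proof.* For $C(\Omega)$, use the natural map into $L^2(|\phi|)$.

In general, $B^*$ satisfies a lower $q$-estimate for some finite $q$. Hence $B$ is $r$-convex, with some constant $M$, for some $r\in(1,2]$ ([15], Sections 1.d and 1.f). Let $\phi\neq0$. Kakutani's representation theorem gives a lattice homomorphism $V:B\to L^1(\mu_0)$ with $\|Vx\|_1=\langle|\phi|,|x|\rangle$. Therefore

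$$\Big\|\Big(\sum_i|Vx_i|^r\Big)^{1/r}\Big\|_1\le M\Big(\sum_i\|x_i\|^r\Big)^{1/r}$$

for all finite families. By Maurey's factorization theorem [16], this inequality yields a probability density $\varrho$ such that every $Vx$ vanishes where $\varrho$ does and $\|Vx/\varrho\|_{L^r(\varrho\mu_0)}\le M\|x\|$. Take $\mu=\varrho\mu_0$ and $Ux=Vx/\varrho$. Then $\|Ux\|_r\ge\|Ux\|_1=\langle|\phi|,|x|\rangle$. □

**Proposition 2.3.** *For each $\eta>0$ there are $\beta>0$ and $\Lambda\ge1$ such that every finite subset of the unit ball of $B^*$ admits a map $J$ into the unit ball of a Hilbert space with*

$$\|\phi-\psi\|_*\le\eta+\Lambda\|J\phi-J\psi\|^2,\tag{2}$$

$$\|\phi-\psi\|_*\le\beta\ \Longrightarrow\ \Lambda\|J\phi-J\psi\|^2\le\eta.\tag{3}$$

*For $B=C(\Omega)$ one can take $\beta=\eta$ and $\Lambda=1$.*

*Proof.* For $f\in L^1(\mu)$, let $J_0f\in L^2(\mu\otimes dt)$ be the indicator of the region between 0 and the graph of $f$. Then $J_00=0$ and $\|J_0f-J_0f'\|^2=\|f-f'\|_1$. Finitely many measures on $\Omega$ lie in a common $L^1(\mu)$, which settles the case of $C(\Omega)$.

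Suppose that the general statement fails for some $\eta$. Choose a bad finite set for each pair $(\beta,\Lambda)=(1/i,j)$ with $i,j$ positive integers. All these sets lie in a separable closed sublattice $X$ of $B^*$, which has a weak unit. If an infinite dimensional Banach lattice has a weak unit and does not contain $\ell_\infty^n$ uniformly, then its unit sphere is uniformly homeomorphic to that of some $L^1(\mu)$ ([4], extending [19]). Extend this homeomorphism radially, or use a linear embedding if $\dim X<\infty$, and compose with $J_0$. We obtain a map $J$ from the ball of $X$ into a Hilbert ball, with $J$ and $J^{-1}$ uniformly continuous.

Choose $j$ such that $\|\phi-\psi\|_*>\eta$ implies $j\|J\phi-J\psi\|^2\ge2$. Then (2) holds with $\Lambda=j$, and (3) holds with $\beta=1/i$ for large $i$. This is a contradiction. □

For a finite totally ordered set $S$, let $\mathcal P(S)$ be the set of probability distributions on $S$, with the distance

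$$d(u,v)=\max\{|u(A)-v(A)|:\ A\text{ is an initial segment of }S\}.$$

If $e$ is strictly increasing, the push-forward $e_*$ preserves $d$. Let $\operatorname{hull}(u)$ be the smallest interval containing the support of $u$. We write $u<v$ if every point of $\operatorname{hull}(u)$ precedes every point of $\operatorname{hull}(v)$. Put $[K]=\{1,\dots,K\}$ and, for $u\in\mathcal P([K])$ and $k\in\mathbb Z$,

$$f_u(k)=\min\big\{1,\ 2u(\{l\le k\}),\ 2u(\{l\ge k\})\big\}.$$

This function is positive exactly on $\operatorname{hull}(u)$ and equals 1 at a median of $u$. Its superlevel sets are intervals, and $|f_u-f_v|\le2d(u,v)$.

Given $x^1,\dots,x^K\in C$, set $I_u(\theta)=\{k:f_u(k)>\theta\}$ and

$$x[u]=\int_0^1\Big(\bigwedge_{k\in I_u(\theta)}(x^k)^+-\bigwedge_{k\in I_u(\theta)}(x^k)^-\Big)\,d\theta.\tag{4}$$

The integral is a finite convex combination. It involves only the $x^k$ with $k\in\operatorname{hull}(u)$.

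**Proposition 2.4.** *For $u,v\in\mathcal P([K])$,*

*i) $x[u]\in C$ and $\bigwedge_{k\in\operatorname{hull}(u)}x^k\le x[u]\le\bigvee_{k\in\operatorname{hull}(u)}x^k$,*

*ii) $\|x[u]-x[v]\|\le4d(u,v)$.*

*Proof.* i) For real numbers $x^k$, the integrand is the point nearest to 0 in the interval spanned by the $x^k$ with $k\in I_u(\theta)$. So it lies between their infimum and their supremum, and its absolute value is at most each $|x^k|$. These lattice inequalities remain valid in $B$. Now use that $C$ is solid and convex.

ii) Let $\delta=2d(u,v)$, and let $a,b$ be medians of $u,v$. We may assume $\delta<1$. Put $A_u(\theta)=\bigwedge_{k\in I_u(\theta)}(x^k)^+$. For $\theta<1-\delta$ we have $I_u(\theta+\delta)\subset I_v(\theta)$, so $A_v(\theta)\le A_u(\theta+\delta)$. Also $A_v(\theta)\le(x^b)^+$ for all $\theta<1$. Thus $\int A_v\le\int A_u+\delta(x^b)^+$. Exchanging $u$ and $v$, and treating the negative parts in the same way, we get $|x[u]-x[v]|\le\delta(|x^a|+|x^b|)$. □

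## 3 A concentration inequality

Fix an integer $m\ge2$. A *design* is a pair $D=(S,p)$, where $S$ is a finite totally ordered set and $p$ is a random element of $\mathcal P(S)$ with finitely many values. We call $S$ the ground set and $p$ a sample of $D$. We use two operations on designs.

*Repetition.* Add to $S$ a new least element 0. The design $mD$ has ground set $[m]\times(\{0\}\cup S)$, ordered lexicographically. Its sample is $i\otimes p$, the copy of $p$ on $\{i\}\times S$, where $i$ is uniform in $[m]$ and independent of $p$.

*Lifting.* For $\pi\in[m]^S$ and $s\in S$, the *word* $\pi|s$ is the restriction of $\pi$ to $\{s'\le s\}$. Let $\hat S$ consist of two symbols $w^-<w^+$ for each word $w$, ordered like the endpoints of the intervals in a Cantor construction:

* $w^-<v^-<v^+<w^+$ if $v$ properly extends $w$;
* $w^+<v^-$ if $w$ has the smaller digit at the first position where $w$ and $v$ differ.

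Define

$$L_\pi u=\tfrac12\sum_{s\in S}u(s)\big(\delta_{(\pi|s)^-}+\delta_{(\pi|s)^+}\big).$$

The lift of $D$ is $(\hat S,L_\pi p)$, with $\pi$ uniform and independent of $p$. We denote the $h$-fold lift by $D^{(h)}$.

For each initial segment of $\hat S$ there is an initial segment $A$ of $S$ such that the mass of the former under $L_\pi u$ is either $u(A)/2$ for all $u$, or $1-u(A)/2$ for all $u$. Hence

$$d(L_\pi u,L_\pi v)\le\tfrac12d(u,v).\tag{5}$$

A map $F$ from a set of distributions into the unit ball of a Hilbert space is called *$(h,\sigma)$-regular* if $\|F(u)-F(v)\|^2\le\sigma$ whenever $d(u,v)\le2^{-h}$. Put

$$\xi_h=8h(1+\ln m)/m\le16h/\sqrt m.$$

**Lemma 3.1.** *For each design $D$ and each $h\ge0$ there is a random strictly increasing map $e$, from the ground set of $m(D^{(h)})$ to that of $(mD)^{(h)}$, with the following properties. Let $q,q'$ be samples of $m(D^{(h)})$, with $q,q',e$ independent. Then*

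*i) $e_*q$ is distributed as a sample of $(mD)^{(h)}$,*

*ii) $\mathbb E\|F(e_*q)-F(e_*q')\|^2\le\sigma+\xi_h$ for every $(h,\sigma)$-regular map $F$ on the set of values of that sample.*

*Proof.* For $h=0$ take the identity, and note that $d\le1$. Suppose that $e$ works for $h$. Write $D^{(h)}=(S,p)$, and let $R$ be the ground set of $(mD)^{(h)}$.

Choose $i\in[m]$ and $\tau\in[m]^R$ uniformly, independently of each other and of $e$. For $j\in[m]$ and $\pi\in[m]^S$, let $\theta=\theta(j,\pi)\in[m]^R$ be obtained from $\tau$ by writing the digit $j$ at position $e(i,0)$ and the digit $\pi(s)$ at position $e(i,s)$, for each $s\in S$. Define

$$\hat e(j,0)=(\theta|e(i,0))^-,\qquad \hat e\big(j,(\pi|s)^\pm\big)=(\theta|e(i,s))^\pm.$$

Given $(e,i,\tau)$, the word $\theta|e(i,0)$ depends only on $j$, and $\theta|e(i,s)$ depends only on $j$ and $\pi|s$. So $\hat e$ is well defined. Inserting fixed digits preserves proper extension of words and the order at the first difference, so $\hat e$ is strictly increasing. Moreover,

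$$\hat e_*(j\otimes L_\pi p)=L_\theta\,e_*(i\otimes p).\tag{6}$$

Now let $j$ and $\pi$ be uniform, with $e,i,\tau,j,\pi,p$ independent. Then $\theta$ is uniform in $[m]^R$ and independent of $(e,i,p)$. Thus (6) gives (i) for $h+1$.

Let $F$ be $(h+1,\sigma)$-regular. By (5), $F_\theta=F\circ L_\theta$ is $(h,\sigma)$-regular for each $\theta$. For fixed $\theta$ and $e$, and $l\in[m]$, put

$$X_l=F_\theta(e_*(l\otimes p)),\qquad M_l=\mathbb E_pX_l,\qquad A_l=\frac{M_1+\dots+M_l}{l},\qquad A_0=0.$$

Induction on $m$ gives the identity

$$\sum_{l=1}^m\|M_l-A_m\|^2=\sum_{l=1}^m\Big(1-\frac1l\Big)\|M_l-A_{l-1}\|^2.$$

Since $\|M_l-A_{l-1}\|\le2$, and $\mathbb E_p\|X_l-a\|^2=\mathbb E_p\|X_l-M_l\|^2+\|M_l-a\|^2$ for every vector $a$, we obtain

$$\frac1m\sum_l\mathbb E_p\|X_l-A_{l-1}\|^2\le\frac1m\sum_l\mathbb E_p\|X_l-A_m\|^2+\frac{4(1+\ln m)}m.\tag{7}$$

The first term on the right is the variance of $F_\theta(e_*q)$ with respect to $q$. A variance is half the mean squared distance between two independent copies. By the induction hypothesis, the mean of this term over $e$ is therefore at most $(\sigma+\xi_h)/2$.

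The vector $A_{i-1}$ involves only digits of $\theta$ at positions before $e(i,0)$, and these are digits of $\tau$. Hence $A_{i-1}$ is determined by $(e,i,\tau)$. By (6), the conditional variance of $F(\hat e_*(j\otimes L_\pi p))=X_i$ given $(e,i,\tau)$ is at most the conditional mean of $\|X_i-A_{i-1}\|^2$. Since $\theta,e,i,p$ are independent, (7) shows that the mean of this variance is at most $(\sigma+\xi_{h+1})/2$. This is (ii) for $h+1$. □

The algorithm evaluates $T$ at trial points which depend on earlier values of $T$. For this reason we need the lemma twice.

**Proposition 3.2.** *For each $h\ge1$ there are an integer $K$, a finite set $\mathcal U\subset\mathcal P([K])$ with $|\mathcal U|+|\mathcal U|^2\le\operatorname{tow}(h,27m^6)$, and random elements $\mathbf u<\mathbf v_1<\dots<\mathbf v_m$ of $\mathcal U$, such that*

$$\frac1m\sum_i\mathbb E\|F(\mathbf u)-F(\mathbf v_i)\|^2\le2(\sigma+\xi_h),\tag{8}$$

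$$\frac1{m^2}\sum_{i,j}\mathbb E\|F_{\mathbf u}(\mathbf v_i)-F_{\mathbf u}(\mathbf v_j)\|^2\le\sigma+\xi_h\tag{9}$$

*whenever $F$ and all the maps $F_u$, $u\in\mathcal U$, are $(h,\sigma)$-regular on $\mathcal U$.*

*Proof.* Let $O$ be the design on one point, and let $E=(mO)^{(h)}$. Identify the ground set of $(m(mO))^{(h)}$ with $[K]$, and let $\mathcal U$ be the set of values of its sample. Lemma 3.1 with $D=mO$ gives a random map $e$ from the ground set of $mE$ to $[K]$. With $D=O$ it gives a random map $e'$ from the ground set of $m(O^{(h)})$ to that of $E$.

Choose independently $e$, $e'$, a uniform pair $l<l'$ in $[m]$, a sample $p$ of $E$, and samples $p_1,\dots,p_m$ of $O^{(h)}$. Set

$$\mathbf u=e_*(l\otimes p),\qquad \mathbf v_i=e_*\big(l'\otimes e'_*(i\otimes p_i)\big).$$

These distributions are in the required order, and they lie in $\mathcal U$ by Lemma 3.1(i).

For uniform $i$, the distribution $e'_*(i\otimes p_i)$ is a sample of $E$. So, up to their order, $\mathbf u$ and $\mathbf v_i$ are the images under $e$ of two independent samples of $mE$, conditioned to lie in different copies. That event has probability at least $1/2$, and Lemma 3.1(ii) gives (8).

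For (9), condition on $(e,l,l',p)$, which determines $\mathbf u$. The map $w\mapsto F_{\mathbf u}(e_*(l'\otimes w))$ is $(h,\sigma)$-regular. Apply Lemma 3.1(ii) to $e'$, and note that the terms with $i=j$ in (9) vanish.

Finally, $n_0=3m^2$ bounds $m$, the size of the ground set of $m(mO)$, and the number of values of its sample. If $n\ge n_0$ is such a bound for a design, then $n^{n+1}\le2^{n^2}$ is one for its lift. The numbers $n_{k+1}=2^{n_k^2}$ satisfy $n_{k+1}^3\le2^{n_k^3}$. Hence $|\mathcal U|+|\mathcal U|^2\le n_h^3\le\operatorname{tow}(h,27m^6)$. □

## 4 Statement of the algorithm

We assume that $\|T\|_*\le1$ on $C$. The parameters are $\varepsilon,\alpha,\eta\in(0,1)$ and integers $h\ge1$, $m\ge2$. Take $K$ and $\mathcal U$ from Proposition 3.2, and define

$$\lambda_{uv}=\frac1m\sum_i\mathbb P(\mathbf u=u,\ \mathbf v_i=v),\qquad \mathcal E_k=\{(u,v)\in\mathcal U^2:\ u<v,\ \max\operatorname{hull}(v)\le k\}.$$

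The weights $\lambda_{uv}$ add up to 1 over $\mathcal E_K$. They are fixed in advance, so the algorithm is deterministic.

**1. Initialization:** $x^1=0$.

**2. Iterative step:** For $k=1,\dots,K$, given $x^1,\dots,x^k$, do the following.

a) For each $v\in\mathcal U$ with $\max\operatorname{hull}(v)=k$, form $x[v]$ by (4) and evaluate $T(x[v])$. If $G(x[v])\le\varepsilon$, stop. Otherwise choose $z[v]\in C$ with

$$\langle T(x[v]),z[v]\rangle\le\inf_{z\in C}\langle T(x[v]),z\rangle+\varepsilon/8.\tag{10}$$

b) For each such $v$ and each $u\in\mathcal U$ with $u<v$, evaluate $T$ at

$$y_{uv}=(1-\alpha)x[v]+\alpha z[u].$$

Let $U_{uv}$ be given by Proposition 2.2 for $\phi=T(y_{uv})$.

c) Put

$$g_k(x)=\sum_{(u,v)\in\mathcal E_k}\lambda_{uv}\|U_{uv}x\|_r^r,$$

$$W_k=\{x\in C:\ \langle T(y_{uv}),x-y_{uv}\rangle\le\eta\ \text{ for all }(u,v)\in\mathcal E_k\}.$$

Choose $x^{k+1}\in W_k$ such that

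$$\langle g_k'(x^k)-g_k'(x^{k+1}),x-x^{k+1}\rangle\le1/K\qquad(x\in W_k).\tag{11}$$

Condition (11) makes $x^{k+1}$ an approximate Bregman projection of $x^k$ onto $W_k$. In $C(\Omega)$ it is an approximate orthogonal projection in $L^2$ of the measure $\sum_{\mathcal E_k}\lambda_{uv}|T(y_{uv})|$.

## 5 Convergence analysis

Write $D_g(x,y)=g(x)-g(y)-\langle g'(y),x-y\rangle$ and $s^{\langle a\rangle}=|s|^a\operatorname{sign}s$. Each $g_k$ is convex and continuously differentiable, with

$$\langle g_k'(x),w\rangle=r\sum_{\mathcal E_k}\lambda_{uv}\int(U_{uv}x)^{\langle r-1\rangle}\,U_{uv}w.$$

**Proposition 5.1.** *Assume* **A***, and put $\rho=\eta/2$ and $c=(1-\rho)x^*$. Then $c+\rho C\subset W_k$ at each iteration, and the algorithm is well defined.*

*Proof.* A point of $c+\rho C$ lies in $C$, at distance at most $\eta$ from $x^*$. It belongs to $W_k$ by **A** and the bound $\|T\|_*\le1$.

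Apply Ekeland's principle [10] to the nonnegative continuous function $D_{g_k}(\cdot,x^k)$ on the closed set $W_k$. It gives a point $x^{k+1}$ which minimizes $D_{g_k}(\cdot,x^k)+\|\cdot-x^{k+1}\|/(2K)$ over $W_k$. Since $W_k$ is convex and has diameter at most 2, taking directional derivatives gives (11). □

**Proposition 5.2.** *Assume* **A***, and suppose that the algorithm never stops in step* (a)*. For $(u,v)\in\mathcal E_K$ put*

$$V_{uv}=\sum_{k=\max\operatorname{hull}(v)}^K\big\|(U_{uv}x^{k+1})^{\langle r\rangle}-(U_{uv}x^k)^{\langle r\rangle}\big\|_1.$$

*Then $\sum\lambda_{uv}V_{uv}\le V:=20M^2/((r-1)\eta)$.*

*Proof.* Let $\zeta_k=g_k'(x^k)-g_k'(x^{k+1})$ and $s_k=\sup_{w\in C}\langle\zeta_k,w\rangle$. Use (11) at the points of $c+\rho C$, together with the identity

$$\langle\zeta_k,x^{k+1}-c\rangle=D_{g_k}(c,x^k)-D_{g_k}(c,x^{k+1})-D_{g_k}(x^{k+1},x^k).$$

This gives

$$\rho s_k\le1/K+D_{g_k}(c,x^k)-D_{g_k}(c,x^{k+1}).$$

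By (1) and Hölder's inequality, the Bregman distance of $\|U_{uv}\cdot\|_r^r$ is at most $2rM^r\le4M^2$ on $C\times C$. Summing over $k$, with $g_0=0$, we get

$$\rho\sum_ks_k\le1+\sum_kD_{g_k-g_{k-1}}(c,x^k)\le5M^2.\tag{12}$$

Let $a=|x^k|+|x^{k+1}|$. Since $C$ is solid and convex, $w_n=(n(x^k-x^{k+1})\wedge a)\vee(-a)$ belongs to $2C$. Hence $\langle\zeta_k,w_n\rangle\le2s_k$. The maps $U_{uv}$ are lattice homomorphisms, so dominated convergence as $n\to\infty$ yields

$$r\sum_{\mathcal E_k}\lambda_{uv}\int\big|(U_{uv}x^k)^{\langle r-1\rangle}-(U_{uv}x^{k+1})^{\langle r-1\rangle}\big|\,\big(|U_{uv}x^k|+|U_{uv}x^{k+1}|\big)\le2s_k.$$

For real $s,t$, comparison of derivatives shows that

$$|s^{\langle r\rangle}-t^{\langle r\rangle}|\le\frac r{r-1}(|s|+|t|)\,|s^{\langle r-1\rangle}-t^{\langle r-1\rangle}|.$$

Therefore

$$\sum_{\mathcal E_k}\lambda_{uv}\big\|(U_{uv}x^{k+1})^{\langle r\rangle}-(U_{uv}x^k)^{\langle r\rangle}\big\|_1\le\frac{2s_k}{r-1}.$$

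Sum over $k$ and apply (12). □

We now fix the parameters in terms of a modulus $\omega$ and of $\varepsilon\in(0,1)$. First choose $\alpha$ and $\eta$, then take $\beta$ and $\Lambda$ from Proposition 2.3, and finally choose $h$ and $m$, so that

$$\omega(2\alpha)\le\frac\varepsilon{16},\qquad \eta=\frac{\alpha\varepsilon}{100},\qquad \omega(2^{2-h})\le\beta,\qquad m\ge\max\Big\{\Big(\frac{16h\Lambda}\eta\Big)^2,\ \frac V{\eta^2}\Big\}.\tag{13}$$

**Theorem 5.3.** *Let $B$ be a Banach lattice whose dual has finite cotype, and let $C$ be a nonempty closed convex solid subset of its unit ball. If $T\in\mathcal T(C,\omega)$ and* (13) *holds, then the algorithm finds a point with $G\le\varepsilon$ after at most $\operatorname{tow}(h,27m^6)$ evaluations of $T$.*

*Proof.* There are at most $|\mathcal U|+|\mathcal U|^2$ evaluations, so it suffices to show that the algorithm stops in step (a). Suppose that it does not, and fix the completed run. For the random elements of Proposition 3.2, write

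$$x_0=x[\mathbf u],\quad x_i=x[\mathbf v_i],\quad y_i=y_{\mathbf u\mathbf v_i},\quad \phi_i=T(y_i),\quad U_i=U_{\mathbf u\mathbf v_i}.$$

Let $k_i=\max\operatorname{hull}(\mathbf v_i)$ and $\Delta_i=x_i-x^{k_i+1}$.

*Step 1: the values of $T$ repeat.* Take $J$ from Proposition 2.3 for the finitely many values of $T$ that occur in

$$F(v)=JT(x[v]),\qquad F_u(v)=JT\big((1-\alpha)x[v]+\alpha z[u]\big)\qquad(u,v\in\mathcal U).$$

These maps are $(h,\eta/\Lambda)$-regular by Proposition 2.4(ii), (3) and (13). Also $\xi_h\le\eta/\Lambda$. From (2), (8) and (9),

$$\sum_i\mathbb E\|T(x_i)-T(x_0)\|_*\le5\eta m,\qquad \sum_{i,j}\mathbb E\|\phi_i-\phi_j\|_*\le3\eta m^2.\tag{14}$$

*Step 2: earlier values see little movement.* By Proposition 2.4(i), $U_jx_i$ lies pointwise between the minimum and the maximum of the $U_jx^k$ with $k\in\operatorname{hull}(\mathbf v_i)$. Since $|s-t|^r\le2|s^{\langle r\rangle}-t^{\langle r\rangle}|$ for real $s,t$,

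$$|U_j\Delta_i|^r\le2\sum_{k\in\operatorname{hull}(\mathbf v_i)}\big|(U_jx^{k+1})^{\langle r\rangle}-(U_jx^k)^{\langle r\rangle}\big|.$$

For $i>j$ these hulls are disjoint and come after $k_j$. So $\sum_{i>j}\|U_j\Delta_i\|_r^r\le2V_{\mathbf u\mathbf v_j}$ for each $j$. By the definition of $\lambda_{uv}$ and Proposition 5.2,

$$\sum_{j<i}\mathbb E\|U_j\Delta_i\|_r^r\le2mV.\tag{15}$$

*Step 3: a large gap forces movement.* The function $\phi\mapsto\inf_{z\in C}\langle\phi,z\rangle$ is 1-Lipschitz. Hence (10) and $G(x_i)>\varepsilon$ give

$$\langle T(x_i),x_i-z[\mathbf u]\rangle\ge\tfrac78\varepsilon-2\|T(x_i)-T(x_0)\|_*.$$

We have $x_i-y_i=\alpha(x_i-z[\mathbf u])$ and $\|\phi_i-T(x_i)\|_*\le\varepsilon/16$. Using also $x^{k_i+1}\in W_{k_i}$, we obtain

$$\tfrac34\alpha\varepsilon-2\|T(x_i)-T(x_0)\|_*\le\langle\phi_i,x_i-y_i\rangle\le\eta+\langle\phi_i,\Delta_i\rangle.$$

By (1), $\langle\phi_i,\Delta_i\rangle\le2\|\phi_i-\phi_j\|_*+\|U_j\Delta_i\|_r$. Moreover, $s\le\eta+s^r/\eta$ for $s\ge0$. Thus, for all $j<i$,

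$$75\eta\le2\eta+2\|T(x_i)-T(x_0)\|_*+2\|\phi_i-\phi_j\|_*+\eta^{-1}\|U_j\Delta_i\|_r^r.$$

Take expectations and average over the pairs $j<i$, of which there are at least $m^2/4$. By (13), (14) and (15),

$$75\eta\le2\eta+40\eta+12\eta+\frac{8V}{\eta m}\le62\eta,$$

which is impossible. □

The conclusion of Theorem 1.1 follows in our setting, uniformly in $z$ and without knowledge of a modulus.

**Corollary 5.4.** *For $B$ and $C$ as in Theorem 5.3, there is one deterministic method which, for every uniformly continuous $T:C\to B^*$ satisfying* **A***, generates a sequence along which $G$ tends to $0$.*

*Proof.* Enumerate all choices of rational $\varepsilon,\alpha,\eta\in(0,1)$ and integers $h\ge1$, $m\ge2$, $n\ge1$. For each choice, run the algorithm on $T/n$, abandoning the run if a value of norm greater than 1 appears. Every run is finite. Keep the point with the smallest gap found so far.

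A uniformly continuous map on a bounded convex set is bounded and has a concave modulus. So, for a fixed large $n$ and each rational $\varepsilon$, Theorem 5.3 applies to some run, and that run gives $G\le n\varepsilon$. □

## 6 Lower bounds and the main theorems

In this section $C$ is the closed unit ball, and $\operatorname{cl}(s)=\min\{1,\max\{0,s\}\}$. We begin with a standard argument.

**Lemma 6.1.** *Let $T_\sigma$ be operators indexed by $\sigma=(\sigma_1,\dots,\sigma_N)$, where the $\sigma_t$ are independent random variables with finitely many values. Suppose that, for each $\sigma$ and $t$, some points of $C$ are declared $t$-blind, in such a way that*

*i) at a $t$-blind point $x$ we have $G(x)>\varepsilon$, and $T_\sigma(x)$ is given by a function $\tilde T_t(x,\sigma_1,\dots,\sigma_t)$,*

*ii) for fixed $x,\sigma_1,\dots,\sigma_{t-1}$, the point $x$ fails to be $t$-blind with probability at most $1/(4N)$.*

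*Then for every method there is $\sigma$ such that its first $N$ points for $T_\sigma$ all have $G>\varepsilon$ with probability at least $3/4$.*

*Proof.* Fix the internal randomness of the method, and simulate it by answering the $t$-th query with $\tilde T_t$. The $t$-th simulated point depends only on $\sigma_1,\dots,\sigma_{t-1}$. With probability at least $3/4$ it is $t$-blind for every $t\le N$. In that case the simulation agrees with the true run, by induction on $t$. Averaging over the internal randomness finishes the proof. □

**Proposition 6.2.** *If $B$ is a Banach space and $B^*$ does not have finite cotype, then $N(B,\omega,\varepsilon)=\infty$ for $\varepsilon\le\frac14\min\{1,\omega(1/4)\}$.*

*Proof.* Fix $N$, and put $\Sigma=[16N]^N$ and $\kappa=\min\{1,\omega(1/4)\}$. Since $B^*$ contains the spaces $\ell_\infty^n$ almost isometrically, there are functionals $\psi_\tau$, $\tau\in\Sigma$, with $\|\psi_\tau\|_*>7/8$ and $\|\sum a_\tau\psi_\tau\|_*\le\max|a_\tau|$ for all real $a_\tau$. In particular, $\sum_\tau|\psi_\tau(x)|\le\|x\|$.

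Let $\sigma$ be uniform in $\Sigma$, and let $I_j$ consist of the $\tau$ which share their first $j$ digits with $\sigma$. Put $b_0=1$ and, for $1\le j\le N$,

$$\phi_j=\sum_{\tau\in I_j}\psi_\tau,\qquad s_j(x)=\sum_{\tau\in I_j}|\psi_\tau(x)|,\qquad b_j(x)=\operatorname{cl}(4s_j(x)-1).$$

The $b_j$ are nonincreasing in $j$. Define

$$T_\sigma(x)=-\kappa\sum_{j=1}^N\big(b_{j-1}(x)-b_j(x)\big)\phi_j.$$

The coefficient of each $\psi_\tau$ equals $-\kappa(1-b_j(x))$ for some $j\ge0$ independent of $x$. Hence $\|T_\sigma\|_*\le1$ and, by concavity of $\omega$,

$$\|T_\sigma(x)-T_\sigma(y)\|_*\le\kappa\min\{1,4\|x-y\|\}\le\omega(\|x-y\|).$$

Choose $x^*\in C$ with $\psi_\sigma(x^*)\ge7/8$. Then $\phi_j(x^*)\ge3/4$ for all $j$. If $b_{j-1}(x)>b_j(x)$, then $\phi_j(x)\le s_j(x)<1/2$. It follows that **A** holds, and that $G(x)>\kappa/4$ whenever $b_N(x)=0$.

Declare $x$ to be $t$-blind if $s_t(x)\le1/4$. Then $b_j(x)=0$ for $j\ge t$, which gives Lemma 6.1(i). Given $x$ and the first $t-1$ digits, at most 4 of the $16N$ values of $\sigma_t$ have $s_t(x)>1/4$, which gives (ii). Since $N$ was arbitrary, the result follows. □

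In $C(\Omega)$ the coefficients of the operator must vary slowly in $\ell_1$, and not merely in $\ell_\infty$. Call $P:\mathcal P([K])\to\mathcal P([K])$ an *$L$-selector* if $P(u)$ is always supported in $\operatorname{hull}(u)$ and $\|P(u)-P(v)\|_1\le L\,d(u,v)$.

**Lemma 6.3.** *If $K\le\operatorname{tow}(h)$, there is a $(118\cdot6^h)$-selector on $[K]$.*

*Proof.* We show that an $L$-selector $P$ on $[K]$ yields a $(6L+576)$-selector on $[2^K-1]$.

For $u\in\mathcal P([2^K-1])$ and $0\le j\le K$, let $q_j(u)$ be the maximum of $\min_If_u$ over all intervals $I\subset\mathbb Z$ with $2^j$ points. Then $1=q_0\ge\dots\ge q_K=0$. Define $\tilde u\in\mathcal P([K])$ by

$$\tilde u(j)=\operatorname{cl}(3q_{j-1}(u)-1)-\operatorname{cl}(3q_j(u)-1).$$

We have $d(\tilde u,\tilde v)\le6d(u,v)$. If $j\in\operatorname{hull}(\tilde u)$, then $q_{j-1}(u)>1/3$ and $q_j(u)<2/3$. Consequently,

$$\#\{f_u>1/3\}\ge2^{j-1},\qquad \#\{f_u>2/3\}<2^j.\tag{16}$$

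For each $j$, fix a partition of $\mathbb Z$ into cells $I$ of $2^{j-1}$ consecutive integers, and put

$$Q_j(u)=\sum_I\operatorname{cl}\big(3\max_If_u-2\big)\big(f_u(\min I)\,\delta_{\min I}+f_u(\max I)\,\delta_{\max I}\big).$$

This is a nonnegative vector supported in $\operatorname{hull}(u)$.

Let $j\in\operatorname{hull}(\tilde u)$. By (16), at most three cells contribute to $Q_j(u)$. The cell containing a median of $u$ has weight 1. The interval $\{f_u>1/3\}$ meets that cell and is at least as long, so it contains one of its endpoints. Hence $\|Q_j(u)\|_1\ge1/3$. Set $\bar Q_j(u)=Q_j(u)/\|Q_j(u)\|_1$.

If also $j\in\operatorname{hull}(\tilde v)$, at most six cells contribute to $Q_j(u)-Q_j(v)$. Each contributes at most $2(6+2)d(u,v)$ in norm. Thus $\|Q_j(u)-Q_j(v)\|_1\le96\,d(u,v)$, and so $\|\bar Q_j(u)-\bar Q_j(v)\|_1\le576\,d(u,v)$.

Define $P'(u)=\sum_jP(\tilde u)(j)\,\bar Q_j(u)$. Separating the common part $\min\{P(\tilde u),P(\tilde v)\}$ of the weights, we find

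$$\|P'(u)-P'(v)\|_1\le576\,d(u,v)+\|P(\tilde u)-P(\tilde v)\|_1\le(576+6L)\,d(u,v).$$

Start from the identity, which is a 2-selector on $[2]$. After $h$ steps the set has at least $\operatorname{tow}(h)+1$ points, and the constant is at most $118\cdot6^h$. A selector restricts to a selector on any initial segment. □

**Proposition 6.4.** *Let $1\le N\le\operatorname{tow}(h)$ and $n=\lceil32\ln(8N^2)\rceil$. If $\Omega$ has at least $Nn$ points, then*

$$N(C(\Omega),\omega,\varepsilon)>N\qquad\text{for }\ \varepsilon\le\tfrac14\min\{1,\omega(6^{-h-4})\}.$$

*Proof.* Choose distinct points $a_{ji}\in\Omega$ and independent uniform signs $\sigma_{ji}$, for $j\in[N]$ and $i\in[n]$. Let $\sigma_j=(\sigma_{ji})_i$ and

$$\phi_j(x)=\frac1n\sum_i\sigma_{ji}\,x(a_{ji}).$$

Put $b_0=1$, $b_N=0$ and

$$b_j(x)=\max_{j\le l<N}\operatorname{cl}(4|\phi_l(x)|-1)\qquad(1\le j<N).$$

Then $u_x(j)=b_{j-1}(x)-b_j(x)$ defines $u_x\in\mathcal P([N])$, and $d(u_x,u_y)\le4\|x-y\|$. With $P$ from Lemma 6.3 and $\kappa=\frac12\min\{1,\omega(6^{-h-4})\}$, define

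$$T_\sigma(x)=\kappa\sum_jP(u_x)(j)\,\phi_j.$$

We have $\|T_\sigma\|_*\le1$ and

$$\|T_\sigma(x)-T_\sigma(y)\|_*\le2\kappa\min\{1,6^{h+4}\|x-y\|\}\le\omega(\|x-y\|).$$

By Tietze's theorem there is $x^*\in C$ with $x^*(a_{ji})=-\sigma_{ji}$. Then

$$\langle T_\sigma(x),x-x^*\rangle=\kappa\sum_jP(u_x)(j)\,\big(1+\phi_j(x)\big)\ge0,\tag{17}$$

so **A** holds.

Declare $x$ to be $t$-blind if $|\phi_l(x)|\le1/4$ for all $l\ge t$. At such a point, $u_x$ is supported in $[t]$ and is determined by $x,\sigma_1,\dots,\sigma_{t-1}$. So $T_\sigma(x)$ is determined by $x,\sigma_1,\dots,\sigma_t$.

At a $t$-blind point, each $j\in\operatorname{hull}(u_x)$ satisfies $|\phi_j(x)|<1/2$. For $j<N$ this holds because $b_j(x)<1$, and for $j=N$ it holds by blindness. By (17), $G(x)>\kappa/2$. This proves Lemma 6.1(i).

By Hoeffding's inequality, a fixed $x$ fails to be $t$-blind with probability at most $2N\exp(-n/32)\le1/(4N)$. This event is independent of $\sigma_1,\dots,\sigma_{t-1}$, which proves (ii). □

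We can now assemble the main results.

**Theorem 6.5.** *Let $B$ be a Banach lattice and $\omega$ a modulus. Then $N(B,\omega,\varepsilon)<\infty$ for every $\varepsilon>0$ if and only if $B^*$ has finite cotype. In that case a deterministic method achieves a finite bound.*

*Proof.* Combine Theorem 5.3 and Proposition 6.2. □

**Theorem 6.6.** *Let $\omega(t)=t^\nu$ with $0<\nu\le1$. There are $c_1,c_2,\varepsilon_0>0$, depending only on $\nu$, such that for every infinite compact Hausdorff space $\Omega$ and every $\varepsilon\in(0,\varepsilon_0]$,*

$$\operatorname{tow}\big(\lfloor c_1\ln(1/\varepsilon)\rfloor\big)\le N(C(\Omega),\omega,\varepsilon)\le\operatorname{tow}\big(\lceil c_2\ln(1/\varepsilon)\rceil\big).$$

*The upper bound is achieved by a deterministic method and also holds for $\ell_\infty^n$, for every $n$. The lower bound holds for $\ell_\infty^n$ when $n$ is large enough in terms of $\varepsilon$ and $\nu$.*

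*Proof.* For the lower bound, apply Proposition 6.4 with

$$h=\big\lfloor\nu^{-1}\log_6(1/(4\varepsilon))\big\rfloor-4,\qquad N=\operatorname{tow}(h).$$

For the upper bound, recall that $r=2$, $M=\Lambda=1$ and $\beta=\eta$ in $C(\Omega)$. Conditions (13) hold with

$$\alpha=\tfrac12(\varepsilon/16)^{1/\nu},\qquad \eta=\alpha\varepsilon/100,\qquad h=\lceil2+\nu^{-1}\log_2(1/\eta)\rceil,$$

and with $m$ bounded by a power of $1/\varepsilon$. Since $\operatorname{tow}(j)\ge2^j$,

$$\operatorname{tow}(h,27m^6)\le\operatorname{tow}\big(h+\lceil\log_2(27m^6)\rceil\big).$$

The last height is $O(\ln(1/\varepsilon))$, and Theorem 5.3 applies. □

## 7 Applications

Section 5 of [12] treats Nash equilibrium problems and illustrates them with a differential game in $L^2$. When the strategies are constrained only by pointwise bounds, our method needs continuity only in the sup norm, and a Minty solution in place of monotonicity.

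Consider finitely many players. Player $i$ chooses a strategy $x_i$ in a box

$$X_i=\{x_i\in L^\infty[0,1]:\ a_i\le x_i\le b_i\},$$

where $a_i,b_i\in L^\infty[0,1]$ and $0\le b_i-a_i\le2$. The loss $\theta_i(x)$ of this player is convex and continuously differentiable in $x_i$. Give the product of the spaces $L^\infty[0,1]$ the maximum norm, and put $X=\prod_iX_i$ and $F(x)=(\nabla_{x_i}\theta_i(x))_i$.

**Corollary 7.1.** *Suppose that $F$ satisfies* **A** *on $X$, is bounded by $1$ there and has modulus $\omega$. Then, for each $\varepsilon\in(0,1)$, the algorithm finds $x\in X$ with*

$$\sum_i\Big(\theta_i(x)-\inf_{z_i\in X_i}\theta_i(z_i,x_{-i})\Big)\le\varepsilon.$$

*The number of evaluations of $F$ is bounded in terms of $\omega$ and $\varepsilon$ alone. In particular, it is bounded independently of the number of players.*

*Proof.* The product space is lattice isometric to a space $C(\Omega)$, and a translate of $X$ is a closed convex solid subset of its unit ball. By convexity, the sum is at most $\sup_{z\in X}\langle F(x),x-z\rangle$. Apply Theorem 5.3, recalling that its constants do not depend on $\Omega$. □
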